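# FOCAL: Flow Orders Characterized by Asymptotic Localization in Gaussian-Affine Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Which flows must be checked before one source representation can be declared better than another for quadratic prediction? The PROVER theorem shows that the normalized flows of increasing precision are enough. We give a necessary and sufficient condition for an arbitrary class of Gaussian-affine flows. A class is a complete test exactly when it can concentrate its risk at every precision and in every direction. For an incomplete class, we identify all the tasks and weighted objectives that it still decides. The new ingredient is statistical reachability: for any target law not carried by a quadric, scaled error differences between finite-valued representations approximate every gradient field. In dimension at least two, increasing flows lose completeness if either rotation or uneven timing is forbidden. Both can be forbidden once precision is allowed to decrease.

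## 1 Introduction

A flow-matching model regresses a velocity on a noisy state and on side information (Lipman et al., 2023). Two pieces of side information, or *reports*, can be compared through their optimal velocity risks. The PROVER theorem (Anonymous, 2026, Theorem 2.1) shows how much this comparison can reveal. A report that is at least as good on every smooth normalized flow of increasing precision is at least as good in every Gaussian-affine quadratic task. The proof uses flows that rotate the noise and run at very uneven speed. It leaves open whether these features are needed, which other classes suffice, and what a smaller class can establish.

The obstacle is statistical. To prove that a class overlooks a task, one must construct reports whose contrast is favorable on the whole class and unfavorable on that task. Such a contrast is a difference of minimum mean-square error (MMSE) matrices, and it cannot be prescribed freely. The I-MMSE identity makes it a gradient in the precision (Guo et al., 2005; Palomar & Verdú, 2006). Further restrictions could have made a small class of flows sufficient.

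We show that, up to scale and approximation, there are no further restrictions. The approximation holds uniformly over all precisions, so it controls a flow from one endpoint to the other. From it we obtain the exact set of tasks decided by *any* class of flows, and hence all complete classes. The PROVER theorem is one case of this classification.

**A reversal that diagonal schedules cannot see.** Let $H\sim\mathcal N(0,I_2)$, and predict $H_1+H_2$ from a Gaussian observation of precision $\operatorname{diag}(1,2)$. Our results give reports $a,b$ such that $b$ is strictly better at this task, while $a$ is strictly better on every diagonal schedule, in every orthonormal basis and with every clock. The same pair can be chosen to favor $a$ on every normalized increasing flow with positive semidefinite coefficients. No such pair exists if the task is to predict $H_1$ alone or $H_2$ alone.

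**From single tasks to whole objectives.** A preference on a class also passes to averages and limits of its objectives. It survives a change of weighting that is invisible to gradients, as in the schedule invariance of the variational bound. We prove that these operations account for every distribution-free consequence among nonnegatively weighted quadratic objectives.

## 2 Complete test classes and statistical reachability

Each class of flows determines a cone of error metrics at each precision. The main theorem says that this cone is exactly what the class tests. We use four objects.

| Object | Determined by | Meaning |
|---|---|---|
| $\mathsf M_P(\Lambda)$ | Target law | Posterior error without side information |
| $D_{ab}(\Lambda)$ | Experiment | Error advantage of report $a$ over $b$ |
| $\mu_F^P$ | Flow and target law | Distribution of the risk over precisions and directions |
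| $\mathcal K^P_{\mathcal F}(\Lambda)$ | Class and target law | Cone generated by metrics on which the risk can concentrate |

The setting is that of Anonymous (2026). Write $\mathbb S$ for the symmetric $d\times d$ matrices with the Frobenius inner product, and $\mathbb S_+$ for the positive semidefinite cone. An *experiment* consists of a target $H\in L^2(\Omega;\mathbb R^d)$ with law $P$, a context $X$, and reports $S_a,S_b$. The last three take values in standard Borel spaces. Let $Z$ be independent of them all, with law $\gamma=\mathcal N(0,I_d)$. For $\Lambda\in\mathbb S_+$ and side information $O$, put

$$
\begin{aligned}
Y_\Lambda&=\Lambda^{1/2}H+Z, & \mathsf R_O(\Lambda)&=\mathbb E\operatorname{Cov}(H\mid O,Y_\Lambda),\\
\mathsf M_P(\Lambda)&=\mathbb E\operatorname{Cov}(H\mid Y_\Lambda), & D_{ab}&=\mathsf R_{(X,S_b)}-\mathsf R_{(X,S_a)}.
\end{aligned}
$$

In particular, $\mathsf M_\gamma(\Lambda)=(I+\Lambda)^{-1}$. A *task* $(\Lambda,\Gamma)\in\mathbb S_+^2$ is the estimation of $H$ from $Y_\Lambda$, the context and a report, with loss $e^\top\Gamma e$ for an error $e$. The advantage of $a$ in this task is $\langle\Gamma,D_{ab}(\Lambda)\rangle$. Every Gaussian-affine quadratic comparison has this form (Anonymous, 2026, Proposition A.2).

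A path $F=(A_t,B_t)$ is *admissible* if it is absolutely continuous on $[0,1]$, is $C^1$ on $(0,1)$, runs from $(I,0)$ to $(0,I)$, has $A_t$ invertible for $t<1$, and has finite action $\int_0^1(\|\dot A_t\|^2+\|\dot B_t\|^2)\,dt$. Its state is $Q_t=A_tZ+B_tH$. Set

$$
R_t=A_t^{-1}B_t,\qquad \Lambda_t=R_t^\top R_t,\qquad W_t=\dot R_t^\top A_t^\top A_t\dot R_t .
$$

The optimal velocity risk with side information $O$ is

$$
\int_0^1\mathbb E\|\dot Q_t-\mathbb E(\dot Q_t\mid Q_t,O)\|^2dt=\int_0^1\langle W_t,\mathsf R_O(\Lambda_t)\rangle\,dt. \tag{2.1}
$$

The advantage of $a$ on $F$ and the risk without side information are therefore

$$
\Delta_{ab}(F)=\int_0^1\langle W_t,D_{ab}(\Lambda_t)\rangle\,dt,\qquad
\rho_P(F)=\int_0^1\langle W_t,\mathsf M_P(\Lambda_t)\rangle\,dt .
$$

Call $P$ *quadric-free* if no nonzero polynomial of degree at most two vanishes $P$-almost surely. Every law with a nonzero absolutely continuous part qualifies. So does an empirical law on at least $(d+1)(d+2)/2$ generic points. For such laws, $\mathsf M_P\succ0$ and $0<\rho_P(F)<\infty$ (Section A.1).

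Call a report *simple* if, with a fixed probability and independently of $H$, it reveals $H$, and otherwise it shows one of finitely many symbols. The probability may be zero.

### 2.1 The exact criterion

Let $\mathcal F$ be a nonempty class of admissible paths. It *certifies* the task $(\Lambda,\Gamma)$ for $P$ if, in every experiment with target law $P$,

$$
\Delta_{ab}(F)\ge0\ \text{ for all }F\in\mathcal F
\quad\Longrightarrow\quad
\langle\Gamma,D_{ab}(\Lambda)\rangle\ge0 .
$$

It is *complete* for $P$ if it certifies every task. For quadric-free $P$, define the matrix-valued measure

$$
\mu_F^P(U)=\frac1{\rho_P(F)}\int_0^1\mathbf 1\{\Lambda_t\in U\}\,W_t\,dt .
$$

Let $U_r$ be the open ball of radius $r$ about $\Lambda_\star\in\mathbb S_+$. A matrix $\Gamma$ is *focal* at $\Lambda_\star$ if there are $F_n\in\mathcal F$ and $r_n\to0$ with

$$
\mu_{F_n}^P(U_{r_n})\to\Gamma,\qquad \langle\Gamma,\mathsf M_P(\Lambda_\star)\rangle=1. \tag{2.2}
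$$

The second condition says that, in the limit, all the risk is incurred at $\Lambda_\star$. The *focal cone* $\mathcal K^P_{\mathcal F}(\Lambda_\star)$ consists of the finite nonnegative combinations of focal matrices, including zero. Its definition involves no reports.

**Theorem 2.1 (Classification of complete test classes).** *Let $\mathcal F$ be any nonempty class of admissible paths, and let $P$ be quadric-free.*

*(a) The class certifies $(\Lambda_\star,\Gamma)$ for $P$ if and only if $\Gamma\in\mathcal K^P_{\mathcal F}(\Lambda_\star)$. When it does not, there are simple reports, with constant context, such that*

$$
\inf_{F\in\mathcal F}\frac{\Delta_{ab}(F)}{\rho_P(F)}>0>\langle\Gamma,D_{ab}(\Lambda_\star)\rangle. \tag{2.3}
$$

*(b) The following are equivalent:*

- *(i) $\mathcal F$ is complete for $P$;*
- *(ii) $xx^\top/(x^\top\mathsf M_P(\Lambda)x)$ is focal at $\Lambda$ for every $\Lambda\succ0$ and $x\ne0$;*
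- *(iii) every experiment with target law $P$ satisfies*

$$
\inf_{F\in\mathcal F}\frac{\Delta_{ab}(F)}{\rho_P(F)}
=\inf_{\Lambda\succ0,\ x\ne0}\frac{x^\top D_{ab}(\Lambda)x}{x^\top\mathsf M_P(\Lambda)x}. \tag{2.4}
$$

*(c) The class certifies a task for every square-integrable target law, quadric-free or not, if and only if it certifies that task for $\gamma$. In particular, distribution-free completeness is condition (ii) with $P=\gamma$.*

No convexity or invariance is assumed of $\mathcal F$. By (2.4), a class that always detects a failed comparison also measures its exact relative size.

The sufficiency of focusing is a continuity argument. Necessity requires reports with a prescribed contrast, which the next theorem supplies.

### 2.2 Every gradient field is approximately a scaled contrast

For a field $E:\mathbb S_+\to\mathbb S$, put

$$
\|E\|_P=\inf\{\epsilon\ge0:\ -\epsilon\mathsf M_P(\Lambda)\preceq E(\Lambda)\preceq\epsilon\mathsf M_P(\Lambda)\text{ for all }\Lambda\succeq0\}.
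$$

An error $\epsilon$ in this norm changes the contrast on any flow $F$ by at most $\epsilon\rho_P(F)$.

**Theorem 2.2 (Statistical reachability).** *Let $P$ be quadric-free, $\psi\in C_c^\infty(\mathbb S)$, $L\in\mathbb R$ and $\epsilon>0$. There are $c>0$ and simple reports of $H\sim P$, with constant context, such that*

$$
\|c^{-1}D_{ab}-L\mathsf M_P-\nabla\psi\|_P\le\epsilon. \tag{2.5}
$$

*For $L=0$, both reports can be taken finite-valued.*

Together with Lemmas A.1 and A.3, this gives a converse to the I-MMSE identity. For a fixed quadric-free target, the locally uniform limits of scaled contrasts are exactly the continuous gradient fields.

The proof rests on the fact that *the posterior determines the precision*. Given $Y_\Lambda$, the posterior is proportional to

$$
\exp\{\theta^\top h-\tfrac12h^\top\Lambda h\}\,P(dh).
$$

When $P$ is quadric-free, its first two moments determine $(\theta,\Lambda)$ smoothly. A function of the precision is thus a function of posterior moments. Weak one-bit reports generate the fields attached to polynomials in these moments. Conditional Cauchy–Schwarz then bounds the polynomial approximation error by a small multiple of $\mathsf M_P$, at all precisions at once (Section A.2).

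### 2.3 The full order generated by a class

A task uses one precision. More generally, an *objective* is an $\mathbb S_+$-valued Radon measure $\nu$ on $\mathbb S_+$ with $\nu[\mathsf M_\gamma]=1$, where $\nu[E]=\int\langle E,d\nu\rangle$. After scaling, nonzero tasks, their finite mixtures and all admissible flows are objectives. Let $\mathcal H_{\mathcal F}$ be the closed convex hull of $\{\mu_F^\gamma:F\in\mathcal F\}$ in the vague topology, which tests against continuous compactly supported fields.

**Theorem 2.3 (All consequences of a preference).** *For any nonempty class $\mathcal F$ and any objective $\nu$, the following are equivalent:*

- *(i) in every experiment, $\Delta_{ab}\ge0$ on $\mathcal F$ implies $\nu[D_{ab}]\ge0$;*
- *(ii) this implication holds for $H\sim\gamma$, simple reports and constant context;*
- *(iii) some $\mu\in\mathcal H_{\mathcal F}$ satisfies $\mu[\nabla\psi]=\nu[\nabla\psi]$ for all $\psi\in C_c^\infty(\mathbb S)$.*

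Condition (iii) says that $\nu-\mu$ is divergence-free. An example of such a difference comes from placing the weight $\dot\Lambda_t\,dt$ on two increasing arcs with common endpoints. Taking $\nu=\mu^\gamma_{F'}$ decides exactly when a preference on $\mathcal F$ transfers to another flow $F'$.

## 3 Consequences for the choice of test flows

**Which features of a flow are needed?** An admissible path is *normalized* if $A_tA_t^\top+B_tB_t^\top=I$. We call it

- *increasing* if $\dot\Lambda_t\succ0$ on $(0,1)$;
- *unrotated* if $A_t,B_t\in\mathbb S_+$;
- *even* if $\sigma_t^2:=\langle W_t,(I+\Lambda_t)^{-1}\rangle$ is constant;
- *diagonal* if all its coefficients are diagonal in one orthonormal basis, which may depend on the path.

Here $\sigma_t^2$ is the instantaneous optimal risk for a standard Gaussian target. The cosine schedule has all these properties.

**Theorem 3.1 (Six focal cones).** *Let $P$ be quadric-free, $\Lambda\succ0$ and $J=\{\Lambda(I+\Lambda)\}^{1/2}$. The focal cones are as follows. Row 2 assumes $d\ge2$.*

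| | Class | $\mathcal K^P_{\mathcal F}(\Lambda)$ | Certified tasks $(\Lambda,xx^\top)$, $x\neq0$ |
|---|---|---|---|
| 1 | Normalized, smooth, increasing | $\mathbb S_+$ | All |
| 2 | Normalized, unrotated, even | $\mathbb S_+$ | All |
| 3 | Normalized, unrotated, increasing | $\operatorname{conv}\{V(I+\Lambda)^{-1}V:\ V\in\mathbb S,\ \Lambda^{1/2}V+V\Lambda^{1/2}\succeq0\}$ | $x$ an eigenvector of $\Lambda$ |
| 4 | Normalized, even, increasing | $\{JVJ:\ V\succeq0,\ 2\lambda_{\max}(V)\le\operatorname{tr}V\}$ | None |
| 5 | Diagonal | $\{\Gamma\succeq0:\ \Gamma\Lambda=\Lambda\Gamma\}$ | $x$ an eigenvector of $\Lambda$ |
| 6 | Normalized, action within a fixed feasible budget | $\{0\}$ | None |

Row 1 uses the path construction of Anonymous (2026). With Theorem 2.1(c), it returns the PROVER theorem. Rows 3 and 4 show that, for $d\ge2$, this theorem needs both its rotations and its uneven clocks. Row 6 shows that no action budget suffices for it. Row 2 is a new complete class with neither rotation nor uneven timing; its paths circle repeatedly near a chosen precision.

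A sequence in a finite union of classes has a subsequence in one member. The union of rows 3–6 therefore has no rank-one focal matrices other than those in the table. One pair of reports defeats all four classes together, which proves the example in the introduction.

**How much do finitely many scalar schedules constrain one another?** For an increasing path with scalar coefficients, write $\Lambda_t=\lambda_tI$ and $W_t=w(\lambda_t)\dot\lambda_tI$. This defines its weight $w$ on $(0,\infty)$.

**Corollary 3.2 (Arbitrary outcomes on scalar schedules).** *Let $P$ be quadric-free, and let $F_1,\dots,F_k$ be increasing scalar paths with linearly independent weights. For every $z\in\mathbb R^k$, there are simple reports and $c>0$ with $\Delta_{ab}(F_j)=cz_j$ for all $j$.*

Independence is necessary, since a linear relation between weights passes to the contrasts. For instance, the linear and cosine paths both have weight proportional to $\lambda^{-1/2}$ (cf. Kingma & Gao, 2023), so they always agree.

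## 4 Related work

Blackwell (1953) compares experiments over all decision problems. The closest work is Anonymous (2026), which introduced the flow order studied here and proved that all admissible flows, and the subclass in row 1, are complete tests. We take from it the setting, the risk identity, the continuity argument, the noncommuting path construction and the change of clock. It also observed that rotations at scalar precision read two-dimensional eigenspaces, which anticipates the form of row 4. The necessity of focusing, the construction of reports and the description of incomplete orders are the contributions of the present paper.

The gradient property is due to Guo et al. (2005) and Palomar & Verdú (2006); see also Payaró & Palomar (2009). Single-crossing theorems restrict the difference between an MMSE function and a Gaussian reference (Guo et al., 2011; Bustin et al., 2013). Theorem 2.2 shows that no crossing bound holds between two general reports, even of a fixed Gaussian target.

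Kingma et al. (2021) proved schedule invariance of the continuous-time variational bound, and Kingma & Gao (2023) describe common objectives by their weights over noise levels. Theorem 2.3 shows that the divergence-free form of this invariance is the only one in report comparison. Liu et al. (2026) learn matrix schedules with a common eigenbasis, the structure of row 5. Pang et al. (2026) study noncommuting schedules through their discretization error.

Several proof devices are classical. Mean parameters are coordinates for a minimal exponential family (Brown, 1986). The identity $\mathcal Lm_i=0$ below is the differential form of the posterior martingale property used in stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). Rapidly oscillating potentials come from the calculus of variations (Müller, 1999), and the separation argument resembles peak-point criteria for function algebras (Bishop, 1959).

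## 5 Conclusion

A class of flows decides precisely the tasks in its focal cones, and it is complete precisely when those cones are full. The reason is that reports can imitate any gradient field, with an error controlled along every flow.

These results concern Bayes risks, and we do not estimate the scale $c$ of the separating reports. Necessity for a *fixed* target carried by a quadric is not covered. The distribution-free statements include such targets.

## A Proofs of the classification and its consequences

### A.1 Basic properties of the error fields

A continuous field on $\mathbb S_+$ is a *gradient field* if it has a potential on the interior of the cone. We use one external result from estimation theory. For $H\in L^2$,

$$
\nabla_T\, I(H;TH+Z)=T\,\mathbb E\operatorname{Cov}(H\mid TH+Z) \tag{A.1}
$$

(Palomar & Verdú, 2006; the real form is equation (18) of Payaró & Palomar, 2009).

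**Lemma A.1.** *Each $\mathsf R_O$ is a continuous gradient field, and (2.1) holds. Moreover,*

$$
-\mathsf M_P\preceq D_{ab}\preceq\mathsf M_P\preceq\max\{1,\|\operatorname{Cov}H\|_{\rm op}\}\,\mathsf M_\gamma. \tag{A.2}
$$

*If $P$ is quadric-free, then $\mathsf M_P\succ0$ and $0<\rho_P(F)<\infty$.*

*Proof.* The law of $(H,O,Y_\Lambda)$ is continuous in $\Lambda$ in total variation. Hence the Bayes squared risk for a bounded function of $H$ is continuous. The square root of this risk is 1-Lipschitz in the predicted variable, in $L^2$ and uniformly in $\Lambda$. Truncating $x^\top H$ gives continuity of $x^\top\mathsf R_Ox$.

With $T=\Lambda^{1/2}$, identity (A.1) reads $2\nabla_\Lambda I(H;Y_\Lambda)=\mathsf M_P(\Lambda)$. Apply it to the conditional laws of $H$ given $O$. Their error fields are bounded by the integrable matrix $\operatorname{Cov}(H\mid O)$. By Fubini, $\mathsf R_O$ integrates to zero around every closed polygon in the open cone, so it has a potential.

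Next, $\dot Q_t=\dot A_tA_t^{-1}Q_t+A_t\dot R_tH$, and the first term is observed. The observation $A_t^{-1}Q_t=R_tH+Z$ has the sufficient statistic $R_t^\top(R_tH+Z)$. Given $(H,O)$, this statistic has the same law as $\Lambda_t^{1/2}Y_{\Lambda_t}$. This proves (2.1).

The first two inequalities in (A.2) follow from $0\preceq\mathsf R_O\preceq\mathsf M_P$. For centered $H$, the estimator $(I+\Lambda)^{-1}\Lambda^{1/2}Y_\Lambda$ has error matrix $(I+\Lambda)^{-1}(\operatorname{Cov}H+\Lambda)(I+\Lambda)^{-1}$, which gives the third.

Every posterior is equivalent to $P$. If $P$ is quadric-free, no posterior lies in a hyperplane, so $\mathsf M_P\succ0$. The endpoints force $\dot R\not\equiv0$, so $\rho_P(F)>0$. Finally, predicting zero velocity gives

$$
\rho_P(F)\le\max\{1,\mathbb E\|H\|^2\}\int_0^1(\|\dot A_t\|^2+\|\dot B_t\|^2)\,dt. \tag{A.3}
$$

The right side is finite. □

### A.2 Realizing gradient fields by reports

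The context is constant in this section. Let $\mathsf G_S=\mathsf M_P-\mathsf R_S$ be the gain of a report. Let $\mathcal V_P$ be the linear span of the gains of finite-valued reports, and $\overline{\mathcal V}_P$ its closure in $\|\cdot\|_P$.

**Lemma A.2 (Signed mixtures).** *Every $E\in\mathcal V_P+\mathbb R\mathsf M_P$ equals $c^{-1}D_{ab}$ for some $c>0$ and simple reports. If $E\in\mathcal V_P$, the reports can be finite-valued.*

*Proof.* The report $S_0=H$ has gain $\mathsf M_P$. Write $E=\sum_{j=0}^kc_j\mathsf G_{S_j}$, and choose $c>0$ with $c\sum_j|c_j|\le1$. Report $a$ draws the index $j$ with probability $c\max(c_j,0)$, independently of everything else, and shows $(j,S_j)$. With the remaining probability it shows a blank. Report $b$ does the same with probabilities $c\max(-c_j,0)$. Conditioning on the visible index gives $D_{ab}=\mathsf G_{S_a}-\mathsf G_{S_b}=cE$. □

*Proof of Theorem 2.2.* By Lemma A.2, it suffices to prove $\nabla\psi\in\overline{\mathcal V}_P$. Steps 1–3 assume that $H$ is bounded.

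**Step 1: one-bit reports.** For bounded measurable $f$, put

$$
\bar f=\mathbb E(f(H)\mid Y_\Lambda),\qquad v_f=\operatorname{Cov}(H,f(H)\mid Y_\Lambda)\in\mathbb R^d .
$$

Conditional Cauchy–Schwarz gives

$$
\mathbb E[v_fv_f^\top]\preceq\|f\|_\infty^2\,\mathsf M_P(\Lambda). \tag{A.4}
$$

Suppose $|f|\le1$ and $0<s\le\frac12$. Let $S=\pm1$ with conditional probabilities $(1\pm sf(H))/2$. Given $Y_\Lambda$, these outcomes have probabilities $(1\pm s\bar f)/2$. They move the posterior mean of $H$ by $\pm sv_f/(1\pm s\bar f)$. The law of total covariance therefore gives

$$
\mathsf G_S=s^2\,\mathbb E\frac{v_fv_f^\top}{1-s^2\bar f^2}
=\sum_{k\ge0}s^{2k+2}E_{f,k},\qquad
E_{f,k}:=\mathbb E[\bar f^{2k}v_fv_f^\top].
$$

By (A.4), $\|E_{f,k}\|_P\le1$. Thus

$$
s^{-2k-2}\Big(\mathsf G_S-\sum_{j<k}s^{2j+2}E_{f,j}\Big)\longrightarrow E_{f,k}
$$

in norm as $s\to0$. Induction on $k$ shows that every $E_{f,k}$ lies in $\overline{\mathcal V}_P$. Rescaling extends this to all bounded $f$.

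**Step 2: functions of posterior moments.** Let $\tau(h)=(h,-hh^\top/2)$, with values in $\mathbb T=\mathbb R^d\times\mathbb S$. Write $\tau_1,\dots,\tau_q$ for its coordinates in an orthonormal basis, and fix $\beta$ with $\|\tau(H)\|\le\beta$. For $\Psi\in C^2(\mathbb T)$, define

$$
\mathsf B_\Psi(\Lambda)=\frac12\,\mathbb E\sum_{i,j}\partial_{ij}\Psi(\bar\tau)\,v_{\tau_i}v_{\tau_j}^\top .
$$

Testing against a vector and using (A.4) gives

$$
\|\mathsf B_\Psi\|_P\le\tfrac12q\beta^2\sup_{\|m\|\le\beta}\|\nabla^2\Psi(m)\|_{\rm op}. \tag{A.5}
$$

If $\Psi(m)=(u_0+\langle u,m\rangle)^{2k+2}$, then $\mathsf B_\Psi=(k+1)(2k+1)E_{f,k}$ with $f=u_0+\langle u,\tau\rangle$. By polarization, these powers span the polynomials of degree at most $2k+2$. Polynomials are dense in $C^2$ on a closed ball. Hence (A.5) gives $\mathsf B_\Psi\in\overline{\mathcal V}_P$ for every $\Psi\in C^2(\mathbb T)$.

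**Step 3: recovering the precision.** For $\eta=(\theta,\Lambda)\in\mathbb T$, put

$$
\mathcal A(\eta)=\log\int e^{\langle\eta,\tau\rangle}dP,\qquad
d\pi_\eta=e^{\langle\eta,\tau\rangle-\mathcal A(\eta)}dP,\qquad
m(\eta)=\nabla\mathcal A(\eta)=\int\tau\,d\pi_\eta .
$$

The posterior given $Y_\Lambda$ is $\pi_{(\Theta,\Lambda)}$, where $\Theta=\Lambda^{1/2}Y_\Lambda$. In particular, $\bar\tau=m(\Theta,\Lambda)$.

The Hessian of $\mathcal A$ is $\operatorname{Cov}_{\pi_\eta}(\tau)$. It is positive definite because $P$ is quadric-free. So $m$ is injective and is a diffeomorphism onto an open subset of $\mathbb T$. Every $g\in C_c^\infty(\mathbb T)$ therefore equals $\Psi\circ m$, where $\Psi\in C_c^\infty(\mathbb T)$ is $g\circ m^{-1}$ extended by zero.

Let $\bar h=\int h\,d\pi_\eta$, and define the matrix-valued operator

$$
\mathcal Lg=\nabla_\Lambda g+\tfrac12\big(\nabla_\theta g\,\bar h^\top+\bar h\,\nabla_\theta g^\top\big)+\tfrac12\nabla_\theta^2g .
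$$

Put $v_i=\operatorname{Cov}_{\pi_\eta}(h,\tau_i)$ and $C_i=\operatorname{Cov}_{\pi_\eta}(hh^\top,\tau_i)$. Differentiation gives

$$
\nabla_\theta m_i=v_i,\qquad
\nabla_\Lambda m_i=-\tfrac12C_i,\qquad
\nabla_\theta^2m_i=C_i-v_i\bar h^\top-\bar hv_i^\top .
$$

Hence $\mathcal Lm_i=0$. The chain rule gives $\mathcal L(\Psi\circ m)=\frac12\sum_{i,j}\partial_{ij}\Psi(m)v_iv_j^\top$. By Step 2, for every $g\in C_c^\infty(\mathbb T)$ the field

$$
\Lambda\mapsto\mathbb E[(\mathcal Lg)(\Theta,\Lambda)]=\mathsf B_\Psi(\Lambda) \tag{A.6}
$$

lies in $\overline{\mathcal V}_P$.

Take $g_r(\theta,\Lambda)=\psi(\Lambda)\chi(\theta/r)$, where $\chi\in C_c^\infty(\mathbb R^d)$, $\chi(0)=1$ and $r\ge1$. Since $\bar h$ is bounded, there is a constant $C$ with

$$
\|\mathcal Lg_r(\theta,\Lambda)-\nabla\psi(\Lambda)\|\le\frac{C(1+\|\theta\|)}r\,\mathbf 1\{\Lambda\in\operatorname{supp}\psi\}.
$$

On the compact set $\mathbb S_+\cap\operatorname{supp}\psi$, the mean $\mathbb E\|\Theta\|$ is bounded and $\mathsf M_P$ is uniformly positive definite. The fields (A.6) thus converge to $\nabla\psi$ in $\|\cdot\|_P$ as $r\to\infty$.

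**Step 4: unbounded targets.** Consider the polynomials of degree at most two that vanish $P$-almost everywhere on the ball of radius $n$. These finite-dimensional spaces decrease to $\{0\}$, so one of them is $\{0\}$. Let $\mathcal B$ be the corresponding ball. Then $p=P(\mathcal B)>0$, and $P_0=P(\cdot\mid\mathcal B)$ is bounded and quadric-free.

Given a finite-valued report $S$ under $P_0$, let $\tilde S$ act as $S$ when $H\in\mathcal B$ and show a new symbol otherwise. Let $S^\circ=\mathbf 1\{H\in\mathcal B\}$. Conditioning on $S^\circ$ gives

$$
\mathsf G_{\tilde S}-\mathsf G_{S^\circ}=p\,\mathsf G_S^{P_0},\qquad
p\,\mathsf M_{P_0}\preceq\mathsf R_{S^\circ}\preceq\mathsf M_P .
$$

Therefore $\mathcal V_{P_0}\subseteq\mathcal V_P$ and $\|\cdot\|_P\le p^{-1}\|\cdot\|_{P_0}$. The result for $P_0$ implies the result for $P$. □

### A.3 Focal cones and completeness

Suppose (2.2) holds, and let $E$ be a continuous field. The contribution of $U_{r_n}$ to $\mu^P_{F_n}[E]$ tends to $\langle\Gamma,E(\Lambda_\star)\rangle$. Taking $E=\mathsf M_P$ shows that the share of $\rho_P(F_n)$ incurred outside $U_{r_n}$ tends to zero. Consequently,

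$$
\mu^P_{F_n}[E]\to\langle\Gamma,E(\Lambda_\star)\rangle
\quad\text{whenever $E$ is continuous and }\|E\|_P<\infty. \tag{A.7}
$$

Write $\mathsf M_\star=\mathsf M_P(\Lambda_\star)$. The focal matrices lie in the compact slice $\{W\succeq0:\langle W,\mathsf M_\star\rangle=1\}$, and a diagonal argument shows that they form a closed set. Their convex hull is compact and avoids zero, so the focal cone is closed.

*Proof of Theorem 2.1.* (a) If $\Delta_{ab}\ge0$ on $\mathcal F$, then (A.2) and (A.7) give $\langle\Gamma,D_{ab}(\Lambda_\star)\rangle\ge0$ for every focal $\Gamma$. The inequality extends to the cone.

Conversely, let $\Gamma$ lie outside the cone. Some symmetric matrix pairs negatively with $\Gamma$ and nonnegatively with the cone. Add a small positive multiple of $\mathsf M_\star$ and rescale. This gives $C\in\mathbb S$ with

$$
\langle C,\Gamma\rangle<0,\qquad \langle C,W\rangle\ge3\quad\text{for every focal }W.
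$$

Choose $r_n\downarrow0$ so that $\mathsf M_\star\preceq(1+n^{-2})\mathsf M_P$ on $U_{r_n}\cap\mathbb S_+$. We claim that for all large $n$,

$$
n-\langle n\mathsf M_\star-C,\ \mu_F^P(U_{r_n})\rangle\ge2\qquad\text{for every }F\in\mathcal F. \tag{A.8}
$$

Otherwise, take violating paths $F_n$ for infinitely many $n$. Put $\Gamma_n=\mu^P_{F_n}(U_{r_n})$ and $\alpha_n=\langle\mathsf M_\star,\Gamma_n\rangle$. Then

$$
\alpha_n\le1+n^{-2},\qquad n(1-\alpha_n)+\langle C,\Gamma_n\rangle<2 .
$$

The first inequality bounds $\Gamma_n$. Together, the two give $\alpha_n\to1$ and $\langle C,\Gamma_n\rangle<2+1/n$. Any limit point $W$ of $\Gamma_n$ is then focal and has $\langle C,W\rangle\le2$, a contradiction.

Fix $n$ such that (A.8) holds and $N=n\mathsf M_\star-C\succeq0$, and write $U=U_{r_n}$. Choose $0<\epsilon\le\frac12$ with $\langle\Gamma,C+\epsilon\mathsf M_\star\rangle<0$. Take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi(\Lambda_\star)=1$. Set

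$$
\psi(\Lambda)=-\delta\,\chi(\Lambda)\sin\frac{\langle N,\Lambda-\Lambda_\star\rangle}{\delta}.
$$

Its gradient is $-\chi\cos(\cdot)N-\delta\sin(\cdot)\nabla\chi$. For small $\delta>0$, therefore,

$$
\nabla\psi\succeq-\mathbf 1_UN-\epsilon\mathsf M_P\ \text{ on }\mathbb S_+,\qquad \nabla\psi(\Lambda_\star)=-N .
$$

Theorem 2.2 with $L=n$ gives simple reports satisfying

$$
c^{-1}D_{ab}\succeq(n-2\epsilon)\mathsf M_P-\mathbf 1_UN,\qquad
c^{-1}D_{ab}(\Lambda_\star)\preceq C+\epsilon\mathsf M_\star .
$$

The first inequality and (A.8) give $\Delta_{ab}(F)\ge c\rho_P(F)$ for every $F\in\mathcal F$. The second gives $\langle\Gamma,D_{ab}(\Lambda_\star)\rangle<0$. This is (2.3).

(b) Assume (i). By (a), $xx^\top$ is a positive combination of focal matrices. Each of them is positive semidefinite, so each has range spanned by $x$. The normalization in (2.2) gives (ii).

Assume (ii), and let $\kappa$ be the right side of (2.4). By continuity, $D_{ab}\succeq\kappa\mathsf M_P$ on all of $\mathbb S_+$, so the left side is at least $\kappa$. The reverse inequality follows from (A.7). Finally, (iii) and continuity imply (i).

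(c) If the task is certified for $\gamma$, then $\Gamma\in\mathcal K^\gamma_{\mathcal F}(\Lambda_\star)$ by (a). By (A.2), every experiment has $\|D_{ab}\|_\gamma<\infty$. Apply (A.7) with the Gaussian normalization. The converse is immediate. □

### A.4 Weighted objectives

**Lemma A.3 (Cutoff at infinite precision).** *Let $E$ be a continuous gradient field with $\|E\|_\gamma<\infty$. There are $\psi_n\in C_c^\infty(\mathbb S)$ such that $\nabla\psi_n\to E$ locally uniformly on $\mathbb S_+$ and $\sup_n\|\nabla\psi_n\|_\gamma<\infty$. Locally uniform approximation also holds without the norm assumption.*

*Proof.* A potential for $E$ is Lipschitz near zero, so it has a limit there. After subtracting that limit, it equals $\Phi(\Lambda)=\int_0^1\langle E(s\Lambda),\Lambda\rangle\,ds$. With $u=e+\operatorname{tr}\Lambda$, we obtain

$$
|\Phi(\Lambda)|\le\|E\|_\gamma\log\det(I+\Lambda)\le d\|E\|_\gamma\log u .
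$$

Choose $\zeta\in C_c^\infty(\mathbb R)$ equal to one near zero, and put $\Phi_n=\Phi\,\zeta(n^{-1}\log\log u)$. Then

$$
\nabla\Phi_n=\zeta(\cdot)E+\frac{\Phi\,\zeta'(\cdot)}{n\,u\log u}\,I .
$$

Since $I/u\preceq\mathsf M_\gamma$, the last term has norm $O(1/n)$. On any compact set, $\nabla\Phi_n=E$ for large $n$, whether or not $\|E\|_\gamma$ is finite.

The function $\Phi_n$ has bounded support and a uniformly continuous gradient. Its translate $\Phi_n(\cdot+\delta I)$ is $C^1$ on a neighborhood of $\mathbb S_+$. Cut it off within that neighborhood, without changing it near $\mathbb S_+$, and mollify. For small enough $\delta$ and mollification radius, this gives $\psi_n\in C_c^\infty(\mathbb S)$ with $\|\nabla\psi_n-\nabla\Phi_n\|_\gamma\le1/n$. □

*Proof of Theorem 2.3.* The $\mathbb S_+$-valued measures with $\mu[\mathsf M_\gamma]\le1$ form a vaguely compact metrizable set, which contains $\mathcal H_{\mathcal F}$. Clearly (i) implies (ii).

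Suppose (iii) fails. By compactness, there are finitely many $\psi_1,\dots,\psi_k$ on whose gradients no member of $\mathcal H_{\mathcal F}$ agrees with $\nu$. The image of $\mathcal H_{\mathcal F}$ in $\mathbb R^k$ is compact and convex, and it omits the image of $\nu$. Separation gives $\psi$, $L$ and $\epsilon>0$ with

$$
L+\mu_F^\gamma[\nabla\psi]\ge2\epsilon\quad(F\in\mathcal F),\qquad L+\nu[\nabla\psi]\le-2\epsilon .
$$

The reports from Theorem 2.2 have $\mu_F^\gamma[D_{ab}]\ge c\epsilon$ and $\nu[D_{ab}]\le-c\epsilon$. So (ii) fails.

Suppose (iii) holds. By Lemma A.3 and dominated convergence, $\mu[E]=\nu[E]$ for every continuous gradient field with $\|E\|_\gamma<\infty$. In particular, $\mu[\mathsf M_\gamma]=1$ and $\mu[D_{ab}]=\nu[D_{ab}]$.

Now assume $\Delta_{ab}\ge0$ on $\mathcal F$. Take convex combinations $\mu_n$ of the flow measures with $\mu_n\to\mu$ vaguely, and put $\kappa=\|D_{ab}\|_\gamma$. The field $\kappa\mathsf M_\gamma-D_{ab}$ is continuous and positive semidefinite, so its integral is vaguely lower semicontinuous. Hence

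$$
\kappa-\mu[D_{ab}]\le\liminf_n\,(\kappa-\mu_n[D_{ab}])\le\kappa .
$$

Thus $\nu[D_{ab}]\ge0$, which is (i). □

### A.5 The six focal cones

*Proof of Theorem 3.1.* Fix $\Lambda_\star\succ0$. Write $T=\Lambda^{1/2}$, and use stars for values at $\Lambda_\star$. A normalized path has $A^\top A=(I+RR^\top)^{-1}$. Where $\Lambda_t\succ0$, the matrix $G=R^\top\dot R$ therefore satisfies

$$
\dot\Lambda=G+G^\top,\qquad W=G^\top J^{-2}G. \tag{A.9}
$$

If the path is also unrotated, then $A$ and $B=(I-A^2)^{1/2}$ commute. In that case $R=T$ and $W=\dot T(I+\Lambda)^{-1}\dot T$.

Theorem 2.1(a) and (c) give $\mathcal K^\gamma_{\mathcal F}\subseteq\mathcal K^P_{\mathcal F}$. We may thus prove the lower inclusions for $\gamma$ and the upper inclusions for $P$.

**Base paths.** This construction and the use of clocks follow Anonymous (2026, Sections A.2–A.3). Let $\Sigma\succ0$ and $\lambda(t)=\tan^2(\pi t/2)$. Choose $0<t_-<\frac12<t_+<1$ with $\lambda(t_-)I\prec\Lambda_\star\prec\lambda(t_+)I$.

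Take a smooth positive definite combination of $I$ and $\Sigma$ that equals $\dot\lambda I$ outside $(t_-,t_+)$ and equals $\Sigma$ at $\frac12$. Its integrals over $[t_-,\frac12]$ and $[\frac12,t_+]$ can be made arbitrarily small. On each interval, add an interior unit-mass bump times the positive definite matrix needed to bring the integral to $\Lambda_\star-\lambda(t_-)I$ or $\lambda(t_+)I-\Lambda_\star$, respectively.

Integration gives an increasing curve equal to $\lambda I$ near both ends, with $\Lambda_{1/2}=\Lambda_\star$ and $\dot\Lambda_{1/2}=\Sigma$. It lies in the span of $I,\Sigma,\Lambda_\star$. For skew $\Omega$ and $f\in C_c^\infty(0,1)$, set

$$
R_t=e^{f(t)\Omega}T_t,\qquad A_t=(I+R_tR_t^\top)^{-1/2},\qquad B_t=A_tR_t .
$$

This is a smooth normalized increasing admissible path, and $G=T\dot T+\dot f\,T\Omega T$.

**Lower inclusions in rows 1, 3 and 5.** These classes are invariant under smooth changes of clock. For smooth $w>0$, the clock whose inverse is proportional to $\int_0^t1/w$ replaces $W_t\,dt$ by a constant multiple of $w(t)W_t\,dt$. Let $w_n$ be $1/n$ plus a unit-mass bump shrinking to $\frac12$. This shows that $W_{1/2}$ lies in the focal cone. Since the cone is closed and convex, the following choices suffice.

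- *Row 1.* For $\Gamma\succ0$, let $G_\star=J_\star(J_\star^{-1}\Gamma J_\star^{-1})^{1/2}J_\star$ and $\Sigma=2G_\star$. The matrix $\Omega=T_\star^{-1}(G_\star-T_\star\dot T_{1/2})T_\star^{-1}$ is skew. With $\dot f(\frac12)=1$, identity (A.9) gives $W_{1/2}=\Gamma$.
- *Row 3.* Take $f=0$ and $\Sigma=T_\star V+VT_\star\succ0$. Uniqueness in this Sylvester equation gives $\dot T_{1/2}=V$. The semidefinite cases are limits of $V+\epsilon I$.
- *Row 5.* For $\Gamma\succ0$ commuting with $\Lambda_\star$, take $f=0$ and $\Sigma=2J_\star\Gamma^{1/2}$. The path is diagonal and has $W_{1/2}=\Gamma$.

**Lower inclusions in rows 2 and 4.** If $\sigma_t>0$, parametrizing proportionally to $\int\sigma_t\,dt$ gives an even path $F$. In terms of the old parameter,

$$
\mu_F^\gamma(U)=\frac{\int\mathbf 1\{\Lambda_t\in U\}\,(W_t/\sigma_t)\,dt}{\int\sigma_t\,dt}. \tag{A.10}
$$

Both $\sigma$ and $W/\sigma$ are continuous in $(\Lambda,G)$ for $\Lambda\succ0$, with value zero at $G=0$. Both are absolutely homogeneous of degree one in $G$.

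For row 2, start from the base path with $f=0$ and $\Sigma=2T_\star$, so that $\dot T_{1/2}=I$. At time $\frac12$, insert $k$ turns of the loop

$$
R(s)=T(s)=T_\star+\delta(1-\cos s)\,xx^\top+\delta^2\sin s\,I,\qquad 0\le s\le2\pi .
$$

For small $\delta$, the loop is positive definite. Its tangent never vanishes, because $xx^\top$ and $I$ are linearly independent when $d\ge2$. At the junctions the tangent is a positive multiple of $I$, so the even parametrization is $C^1$ and admissible.

Fix a ball $U$ about $\Lambda_\star$. As $k\to\infty$, (A.10) tends to the same ratio over one turn. As $\delta\to0$, the loop shrinks to $T_\star$ and $T'(s)/\delta\to\sin s\,xx^\top$ uniformly. The ratio then tends to $xx^\top/(x^\top\mathsf M_\gamma(\Lambda_\star)x)$. Since $U$ is arbitrary, this matrix is focal.

For row 4, let $\Xi\ne0$ be skew, and take $\Omega=T_\star^{-1}J_\star\Xi J_\star T_\star^{-1}$. Use a base path with $kf$ in place of $f$, where $f\ne0$ is supported near $\frac12$. It has $\sigma>0$, since $\dot\Lambda\ne0$ in the interior and $\sigma$ is constant near the ends.

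On the support of $f$, we have $G/k\to\dot f\,T\Omega T$ uniformly. The contributions from elsewhere to the integrals in (A.10) do not depend on $k$. Let $k\to\infty$, and then shrink the support. By (A.9), a positive multiple of $J_\star\Xi^\top\Xi J_\star$ is focal.

The canonical form of a skew matrix shows that the matrices $\Xi^\top\Xi$ generate the same cone as the rank-two orthogonal projections. The extreme points of $\{y\in[0,1]^d:\sum_iy_i=2\}$ are its zero–one vectors. By diagonalization, the cone is therefore

$$
\{V\succeq0:\ 2\lambda_{\max}(V)\le\operatorname{tr}V\}. \tag{A.11}
$$

For $d=1$, both descriptions give $\{0\}$.

**Upper inclusions in rows 3 and 5.** Along any path in the class, $W_t$ belongs to the generating set in the table, evaluated at $\Lambda_t$. These sets have closed graph over the open cone. In row 3 this follows from

$$
\operatorname{tr}\{V(I+\Lambda)^{-1}V\}\ge\|V\|^2/(1+\|\Lambda\|_{\rm op}).
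$$

By compactness, whenever $\Lambda_t\in U_{r_n}$ and $W_t\neq0$, the matrix $W_t/\operatorname{tr}W_t$ lies within $o(1)$ of the trace-one generators at $\Lambda_\star$, uniformly over the class. Every focal matrix is thus a multiple of a point in their compact convex hull.

**Upper inclusions in rows 4 and 6.** Suppose $F_n$ satisfies (2.2). Fix $r>0$ so that $\overline U_{2r}$ lies in the open cone. On this ball, $\sigma$, $\|G\|$ and $\langle W,\mathsf M_P\rangle^{1/2}$ are comparable, and $\|\dot\Lambda\|\le2\|G\|$.

Let $I_n$ be the set of times that $F_n$ spends in $\overline U_{2r}\setminus U_r$. For large $n$, the path crosses this shell on its way from $0$ to $U_{r_n}$. The share of its risk incurred there tends to zero. Hence, for some $c_0>0$,

$$
\int_{I_n}\sigma_t\,dt\ge c_0,\qquad \int_{I_n}\sigma_t^2\,dt=o(\rho_P(F_n)). \tag{A.12}
$$

Cauchy–Schwarz now forces $\rho_P(F_n)\to\infty$. Under an action budget this contradicts (A.3), which proves row 6.

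In row 4, $\sigma_t$ is a constant $s_n$, and (A.12) gives $s_n=o(\rho_P(F_n))$. Monotonicity gives

$$
\int_{\Lambda_t\in U_{r_n}}\|\dot\Lambda_t\|\,dt\le\int_{\Lambda_t\in U_{r_n}}\operatorname{tr}\dot\Lambda_t\,dt\le2\sqrt d\,r_n .
$$

Replacing $G$ in (A.9) by its skew part $G-\dot\Lambda/2$ changes $W$ by $O(s_n\|\dot\Lambda\|)$. It therefore changes $\mu^P_{F_n}(U_{r_n})$ by $o(1)$. Replacing $J$ by $J_\star$ also causes an $o(1)$ change. The resulting integrand is $J_\star\Xi_t^\top\Xi_tJ_\star$, where $\Xi_t=J_\star^{-1}(G_t-\dot\Lambda_t/2)J_\star^{-1}$ is skew. By (A.11), the limit lies in the stated cone.

**Rank-one tasks.** Only row 3 needs an argument. If $xx^\top$ belongs to that cone, then some nonzero generator has range spanned by $x$. Its matrix $V$ is then $\alpha xx^\top$ with $\alpha\ne0$. The positive semidefinite matrix $\alpha(Txx^\top+xx^\top T)$ has zero quadratic form on $x^\perp$, so it annihilates $x^\perp$. Thus $x^\top Ty=0$ for all $y\perp x$, and $x$ is an eigenvector. Conversely, $V=xx^\top$ is allowed whenever $x$ is an eigenvector. □

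### A.6 Scalar schedules

*Proof of Corollary 3.2.* Consider the linear map

$$
E\mapsto\Big(\int_0^\infty w_j(\lambda)\operatorname{tr}E(\lambda I)\,d\lambda\Big)_{j=1}^k
$$

on $\mathcal V_P+\mathbb R\mathsf M_P$. It is continuous in $\|\cdot\|_P$. By Lemma A.2, it suffices to show that it is onto.

Otherwise, some nontrivial combination $w=\sum_jc_jw_j$ annihilates this space, and hence its closure. By Theorem 2.2,

$$
\int_0^\infty w(\lambda)\frac d{d\lambda}\psi(\lambda I)\,d\lambda=0\qquad\text{for all }\psi\in C_c^\infty(\mathbb S).
$$

Every function in $C_c^\infty(0,\infty)$ has the form $\psi(\lambda I)$, so the continuous function $w$ is constant. Since it also annihilates $\mathsf M_P\succ0$, the constant is zero. This contradicts linear independence. □
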